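\documentclass{llncs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Rej}{Rej}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\nxt}{next}
\newcommand{\vr}{\mathsf{r}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vdom}{\mathsf{dom}}
\newcommand{\vlow}{\mathsf{low}}

\title{All Super-stable Student-Project Allocations in Linear Time,\\ with Scenarios for Preferences and Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In the \emph{Student-Project Allocation problem with lecturer preferences over Students with Ties} ({\sc spa-st}), a super-stable matching is one that stays stable however the ties are resolved. Olaosebikan and Manlove find the student-optimal super-stable matching, if there is one, in linear time and $O(n_1n_2)$ space, for $n_1$ students and $n_2$ projects. We compute a digraph that represents \emph{all} super-stable matchings in linear time and \emph{linear space}, and we do so in a more general model. On a fixed set of acceptable pairs, each agent lists any number of scenarios. A student's scenario is a partial order, given by an acyclic digraph. A lecturer's scenario is a ranking with ties together with project and lecturer capacities. The matching must be super-stable for every combination of scenarios or, if the scenarios are weighted and listed by weight, for every combination within a budget. Our algorithm is deterministic and takes $O(L)$ time and space, where $L$ is the total size of the scenarios. It also yields the student-optimal and lecturer-optimal solutions, and it shows that the solutions, if any, form a distributive lattice. For nested quotas of depth $h$ the bound is $O(hL)$. If lecturers too may give arbitrary acyclic digraphs, then existence cannot be decided in $O(L^{2-\varepsilon})$ time unless the Strong Exponential Time Hypothesis fails.
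\end{abstract}

\section{Introduction}
In the \emph{Student-Project Allocation problem with lecturer preferences over Students} ({\sc spa-s}) \cite{AIM07}, students rank projects and lecturers rank students. Every project belongs to one lecturer, and both projects and lecturers have capacities. When the rankings may contain ties, the problem is called {\sc spa-st}. A tie often stands for missing information, and it is then natural to ask for a \emph{super-stable} matching, which is stable under every way of breaking the ties \cite{Irv94,IMS00}.

The main theorem of Olaosebikan and Manlove \cite{OM} states that one can find the student-optimal super-stable matching, or establish that no super-stable matching exists, in $O(L)$ time and $O(n_1n_2)$ space. Here $L$ is the total length of the lists, and $n_1$ and $n_2$ count the students and projects. They ask for a lecturer-oriented counterpart of their algorithm, and whether the super-stable matchings form a lattice.

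Ties express only one kind of missing information. A lecturer may hold several conflicting rankings, one for each assessment criterion. She may not yet know whether a project will have room for two students or for three. A student may be able to compare only some of her projects. We therefore let each agent list several \emph{scenarios}, and we call a matching \emph{robust} if it is super-stable whichever scenarios occur. As this can be a demanding requirement, scenarios may carry weights, and only combinations within a given budget need be considered. We call the resulting problem {\sc spa-st} \emph{with Uncertainty} ({\sc spa-stu}).

\paragraph{\textbf{Related work.}}
In the one-to-one case, super-stable matchings form a distributive lattice \cite{Spi95,Man02}. For $n$ agents and $m$ acceptable pairs, Scott \cite{Sco05} constructs a poset representing this lattice in $O(m^2)$ time, and Hu and Garg \cite{HG21} do so in $O(mn)$ time. Fleiner, Irving and Manlove \cite{FIM07} give a description by 2-SAT. For {\sc spa-s}, where there are no ties, the lattice and its meta-rotation poset are studied in \cite{AOM25,AO25}. Kamiyama \cite{Kam22} finds one super-stable common independent set of two fixed matroids in polynomial time.

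Several authors treat alternative preference lists in the one-to-one case. Aziz \emph{et al}.~\cite{Aziz20} decide in polynomial time whether some matching is stable for all independent choices of lists. Gangam \emph{et al}.~\cite{GMRV22,GMRV26} represent, in polynomial time, the matchings that survive each of a given set of changes to a single list, and they obtain a lattice when only one side changes. Chen, Skowron and Sorge \cite{CSS21} place a budget on the number of adjacent swaps. For an arbitrary collection of complete preference profiles, deciding whether there is a common stable matching is NP-complete \cite{MO19}.

\paragraph{\textbf{Our contribution.}}
For an instance of {\sc spa-stu} whose scenarios are listed explicitly in order of weight and have total size $L$, we construct in $O(L)$ time and space a digraph whose closed sets give exactly the robust matchings (Theorem~\ref{thm:main}). This bound is for the usual two levels of capacities; $h$ nested levels cost $O(hL)$. The result strengthens the theorem of \cite{OM} in three ways.
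\begin{enumerate}[(i)]
\item \emph{The input is more general.} There may be exponentially many combinations of scenarios, and the capacities, hence the underlying matroid, may differ between them.
\item \emph{The output describes every solution.} We obtain the lattice structure asked for in \cite{OM}, the lecturer-optimal matching and all super-stable pairs in linear time, enumeration with linear delay, and a minimum-cost solution from one minimum cut.
\item \emph{The space is linear}, in place of $O(n_1n_2)$.
\end{enumerate}
In the one-to-one case with ties, we represent the lattice in $O(m)$ time, compared with $O(mn)$ in \cite{HG21}. For $t$ single-list changes as in \cite{GMRV22}, we take $O(n^2+tn)$ time. Our digraph has auxiliary vertices, and we show that a linear-size precedence digraph needs them even for {\sc spa-s}.

We use several known ideas. Matroid choice functions, and counting arguments based on their monotonicity, come from Fleiner \cite{Fle03}. Following displacements on a stack is Gusfield's method for finding rotations \cite{Gus87}, and we manage the stack as in Gabow's strong components algorithm \cite{Gab00}. Describing a sublattice by extra implications appears in \cite{Sco05,FIM07,GMRV22}. The new step is a single search that serves all scenarios together and never constructs an intermediate stable matching. It postpones each displacement until the arrival of the new pair is known to be equivalent, in every solution, to the rejection of the old one.

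Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} presents the algorithm, its correctness and its consequences. Section~\ref{sec:limits} proves two limitations, and Section~\ref{sec:end} lists open questions.

\section{Preliminary definitions and results}
\label{sec:prelim}
We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and we abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ to $X+e$ and $X-e$. Bounds refer to a RAM on which each input number occupies one word.

\subsection{Formal definition of {\sc spa-st}}
Let $E$ be the set of acceptable (student, project) pairs. Let $E(s)$, $E(p)$ and $E(l)$ be the sets of pairs involving student $s$, project $p$, and a project of lecturer $l$, respectively. We assume that these sets are non-empty. The lecturer of a pair $e$ is denoted by $l(e)$. For $M\subseteq E$ put $M(l)=M\cap E(l)$, and let $M(s)$ be the pair of $s$ in $M$ when there is exactly one.

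In {\sc spa-st}, each student $s$ ranks $E(s)$ with ties. Each lecturer $l$ ranks students with ties, and we view this as a ranking of $E(l)$ in which pairs of the same student are tied. A \emph{matching} $M$ has at most one pair in each $E(s)$, at most $c_p$ in each $E(p)$, and at most $d_l$ in each $E(l)$. Negating the blocking conditions of \cite{OM}, we see that $M$ is \emph{super-stable} if and only if every $e=(s,p)\in E\setminus M$, with $l=l(e)$, satisfies one of the following:
\begin{enumerate}[(a)]
\item $s$ is assigned and strictly prefers $M(s)$ to $e$;
\item $M\cap E(p)$ consists of $c_p$ pairs, all ranked strictly above $e$ by $l$;
\item $M\cap E(l)$ consists of $d_l$ pairs, all ranked strictly above $e$ by $l$.
\end{enumerate}

\subsection{Scenarios for preferences and capacities}
A \emph{scenario $\alpha$ of student $s$} is an acyclic digraph whose vertex set contains $E(s)$. We write $e\succ_\alpha f$ if there is a non-empty path from $e$ to $f$. The size of $\alpha$ is its number of vertices and arcs.

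A \emph{scenario $\sigma$ of lecturer $l$} is a ranking of $E(l)$ with ties, together with a laminar family of non-empty subsets of $E(l)$, called \emph{classes}. (Laminar means that any two classes are disjoint or nested.) Each class $A$ has a positive integer quota $q_A$. The family is given as a forest, and the size of $\sigma$ is $|E(l)|$. A set $B\subseteq E(l)$ is \emph{feasible} if $|B\cap A|\le q_A$ for all $A$, and $A$ is \emph{full} in $B$ if equality holds. A feasible set $B$ \emph{dominates} $e$ if some class $A\ni e$ is full and all members of $B\cap A$ are ranked strictly above $e$. It suffices to test the smallest full class containing $e$.

An instance of {\sc spa-stu} consists of a list of scenarios for each student and lecturer, and an integer budget $\Gamma\ge0$. Every scenario has an integer weight $w(\cdot)\ge0$. Each list is in non-decreasing order of weight and begins with a scenario of weight $0$. We let $L$ be the total size of the scenarios. The instance has \emph{depth} $h\ge1$ if no pair lies in more than $h$ classes of one scenario. Project and lecturer capacities give depth $2$.

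\begin{definition}[Robustness]
A \emph{profile} selects one scenario for each student and lecturer. A set $M\subseteq E$ is \emph{super-stable} in the profile if it has at most one pair per student, every $M(l)$ is feasible, and for every $e=(s,p)\in E\setminus M$, either $s$ is assigned and $M(s)\succ e$, or $M(l(e))$ dominates $e$. It is a \emph{robust matching} if it is super-stable in every profile of total weight at most $\Gamma$.
\end{definition}

If all weights are zero, every profile counts. The problem {\sc spa-st} is a case with one scenario per agent, and the translation takes $O(|E|)$ time and space. Indeed, a student's list becomes a digraph by placing an extra vertex between consecutive ties. The ranking of $E(l)$ is found by bucket sort, using one array indexed by students that is reused for all lecturers. If two classes coincide, we keep the smaller quota. Both our $L$ and that of \cite{OM} are then $\Theta(|E|)$.

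We \emph{normalise} an instance in three steps. First, discard the scenarios of weight greater than $\Gamma$. Second, give each student $s$ a new pair $z_s$, placed below all her other pairs in all her scenarios. This pair has a private lecturer with a single scenario and quota $1$. Third, replace each lecturer scenario that has a tie by two copies of the same weight, in which every tie is broken in two opposite orders.

\begin{proposition}
\label{prop:normal}
Normalisation takes $O(L)$ time and preserves the robust matchings, where $z_s$ stands for $s$ being unassigned. In a normalised instance, $M$ is robust if and only if:
\begin{enumerate}[(R1)]
\item $M$ has exactly one pair per student, and $M(l)$ is feasible in every scenario of every lecturer $l$;
\item for all $e=(s,p)\notin M$ and all scenarios $\alpha$ of $s$ and $\sigma$ of $l(e)$ with $w(\alpha)+w(\sigma)\le\Gamma$, either $M(s)\succ_\alpha e$ or $M(l(e))$ dominates $e$ in $\sigma$.
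\end{enumerate}
\end{proposition}
\begin{proof}
Each condition for super-stability involves at most one student and one lecturer. Their scenarios extend to a profile within the budget exactly when their weights sum to at most $\Gamma$, since all other agents have scenarios of weight $0$. A pair $z_s$ is never dominated by its lecturer, so its only effect is to require that an otherwise unassigned $s$ takes $z_s$. Finally, the smallest full class containing a pair does not depend on the ranking, and one pair is strictly above another exactly when it is so in both opposite tie-breakings.
\qed\end{proof}

From now until the end of Section~\ref{sec:alg} we work with the normalised instance. In particular, ``every scenario'' refers to scenarios of weight at most $\Gamma$.

\subsection{Greedy choice in one scenario}
Fix a scenario $\sigma$ of $l$, and write $e>f$ if $e$ is ranked above $f$. The feasible sets are the independent sets of a (laminar) matroid. For $X\subseteq E(l)$ define
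\[
D(X)=\{e\in E(l): e\text{ is spanned by }\{x\in X:x>e\}\},
\]
and put $\Ch(X)=X\setminus D(X)$ and $\Rej(X)=X\cap D(X)$. We add the subscript $\sigma$ when needed. The set $\Ch(X)$ is the output of the greedy algorithm on $X$, and the following facts are standard (see \cite{Oxl11,Fle03}).
\begin{enumerate}[(M1)]
\item If $X\subseteq Y$, then $D(X)\subseteq D(Y)$ and $\Rej(X)\subseteq\Rej(Y)$.
\item $\Ch(X)$ is a basis of $X$, and $D(\Ch(X))=D(X)$. The $i$th best member of $\Ch(X)$ is at least as good as the $i$th best member of any feasible subset of $X$.
\item If $\Ch(X)\subseteq Y\subseteq X$, then $\Ch(Y)=\Ch(X)$. In particular, $\Ch(X+e)=\Ch(\Ch(X)+e)$.
\item Let $B$ be feasible and $e\notin B$. If no full class contains $e$, then $B+e$ is feasible. Otherwise the unique circuit in $B+e$ is $(B\cap T)+e$, where $T$ is the smallest full class containing $e$, and $\Rej(B+e)$ consists of the worst member of this circuit. Hence $D(B)$ is the set of pairs that $B$ dominates.
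\end{enumerate}

\section{An algorithm for {\sc spa-stu}}
\label{sec:alg}
Algorithm {\sf SPA-STU-all} has three stages. The first is a proposal sequence run against all lecturer scenarios. The second finds, in each scenario, which pair is displaced by each further application. The third turns this information into a digraph.

\subsection{Definitions relating to the algorithm}
For each student $s$, fix a linear extension of her first scenario on $E(s)$, best pair first. We call it her \emph{base list}; it ends with $z_s$. For $f\ne z_s$, let $\nxt(f)$ be the pair after $f$ on this list.

An \emph{assignment} is a set $N$ with exactly one pair per student. Let $R(N)$ consist of the pairs that precede $N(s)$ on the base list of $s$, over all $s$, and let $X(N)=N\cup R(N)$. Thus
\begin{equation}
\label{eq:next}
f\in R(N)\iff\nxt(f)\in X(N).
\end{equation}
We call $N$ a \emph{candidate} if $\Ch_\sigma(X(N)\cap E(l))=N(l)$ for every lecturer $l$ and every scenario $\sigma$ of $l$. By (M1), (M2) and (M4), this says that $N(l)$ is feasible and dominates all of $R(N)\cap E(l)$ in every scenario. Every robust matching is a candidate: apply (R2) with $\alpha$ the first scenario of the student.

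For every lecturer scenario $\sigma$, the algorithm maintains a feasible set $B_\sigma$. For $e\notin B_\sigma$, let $\out_\sigma(e)$ be the member of $\Rej_\sigma(B_\sigma+e)$, or the symbol $\bot$ if that set is empty. It may happen that $\out_\sigma(e)=e$. The symbol $\bot$ belongs to no set $R(N)$.

The second stage uses a stack that is divided into consecutive \emph{blocks}. For $g$ on the stack, {\sc Merge}$(g)$ unites the block of $g$ with all blocks above it.

\subsection{Description of the algorithm}
The pseudocode is given in Algorithm~\ref{alg}. In Stage 1, students apply along their base lists, and a student moves on as soon as any scenario rejects her.

In Stage 2, the call {\sc Visit}$(f)$ examines what must happen if $f$ is rejected. The student then applies with $e=\nxt(f)$, and in each scenario $\sigma$ this would displace some $g$. If $g$ is unvisited, we visit it first and then evaluate $\out_\sigma(e)$ again, since $B_\sigma$ may have changed. The final answer is recorded as $\pi_\sigma(e)$.

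\begin{algorithm}[t]
\caption{Algorithm {\sf SPA-STU-all}}
\label{alg}
\begin{algorithmic}[1]
\State $X_0\gets$ the first pairs of the base lists; $R_0\gets\emptyset$; $B_\sigma\gets\emptyset$ for all $\sigma$ \Comment{Stage 1}
\While{some $e\in X_0$ is unprocessed}
  \State mark $e$ as processed
  \For{each scenario $\sigma$ of $l(e)$}
    \State $g\gets\out_\sigma(e)$; $B_\sigma\gets B_\sigma+e-g$
    \If{$g\ne\bot$} add $g$ to $R_0$ and $\nxt(g)$ to $X_0$ \EndIf
  \EndFor
\EndWhile
\State $M_0\gets X_0\setminus R_0$
\If{$B_\sigma\ne M_0(l)$ for some scenario $\sigma$ of some $l$} \Return ``no robust matching'' \label{ln:test}\EndIf
\State start a stack with the single block $\{\bot\}$ \Comment{Stage 2}
\For{each $f\in E\setminus R_0$}
  \If{$f$ is unvisited} \Call{Visit}{$f$} \EndIf
\EndFor
\State build the digraph $G$ with arcs (G1)--(G8) \Comment{Stage 3}
\If{$G$ has a path from $\top$ to $\bot$} \Return ``no robust matching'' \EndIf
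\State \Return $G$
\Statex
\Procedure{Visit}{$f$}
  \State mark $f$ as visited and push the new block $\{f\}$
  \If{$f=z_s$ for some $s$} \Call{Merge}{$\bot$}
  \Else
    \State $e\gets\nxt(f)$
    \For{each scenario $\sigma$ of $l(e)$}
      \While{$\out_\sigma(e)$ is an unvisited pair} \Call{Visit}{$\out_\sigma(e)$} \EndWhile
      \State $g\gets\out_\sigma(e)$; \Call{Merge}{$g$}; $\pi_\sigma(e)\gets g$ \label{ln:record}
      \If{$g\notin\{e,\bot\}$} $B_\sigma\gets B_\sigma+e-g$ \label{ln:swap}\EndIf
    \EndFor
  \EndIf
  \If{$f$ is the oldest member of the top block} pop that block \label{ln:pop}\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

To describe Stage 3, fix a scenario $\sigma$ of $l$. Let $(e_1,f_1),\dots,(e_k,f_k)$ be its \emph{swaps}, that is, the updates in line~\ref{ln:swap} in order of execution. So $B_\sigma$ passes through the sets
\[
B_0=M_0(l),\qquad B_i=B_{i-1}+e_i-f_i\quad(1\le i\le k).
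\]
A pair is \emph{held} in $\sigma$ if it lies in some $B_i$. An index $i$ \emph{crosses} a class if that class contains exactly one of $e_i$ and $f_i$. For $e\in E(l)$, let $t(e)$ be the least $t\ge0$ with $e\in D(B_t)$, if there is one. In that case, let $A(e)$ be the smallest class containing $e$ that is full in $B_{t(e)}$.

Next fix a student $s$. Let $u_1,\dots,u_\nu$ be those of her pairs that are held in the first scenario of their lecturer, in the order of her base list. Call $u_i$ \emph{eligible} if $u_i\succ_\alpha u_j$ for all $j>i$ and all scenarios $\alpha$ of $s$. For $e\in E(s)$, let $\mu_\alpha(e)$ be the largest $i$ such that $u_i=e$ or $u_i\succ_\alpha e$, or $0$ if there is none.

The digraph $G$ has vertices $\top$ and $\bot$, standing for true and false. Its other vertices stand for the following statements about an assignment $N$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
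\hline
Vertex & Statement\\
\hline
$\vr(e)$ & $e\in R(N)$\\
$\vdom_\sigma(e)$ & $N(l(e))$ dominates $e$ in $\sigma$ and in all earlier scenarios of $l(e)$\\
$\vlow_\sigma(A,e)$, for $e\in A$ & every $g\in A$ held in $\sigma$ with $g\le e$ lies in $R(N)$\\
\hline
\end{tabular}
\end{center}
We put $\vr(\bot)=\bot$. We also put $\vx(e)=\top$ if $e$ is first on its base list, and $\vx(e)=\vr(f)$ if $e=\nxt(f)$. Thus $\vx(e)$ stands for $e\in X(N)$. The arcs are as follows, over all agents, scenarios, classes and pairs to which they apply.
\begin{enumerate}[(G1)]
\item $\vr(e)\to\vx(e)$ for all $e$; $\top\to\vr(e)$ for $e\in R_0$; and $\vr(z_s)\to\bot$.
\item Arcs in both directions between $\vx(e)$ and $\vr(\pi_\sigma(e))$, for $e\notin X_0$.
\item $\vr(f_i)\to\vr(f_j)$, if $j<i$ are consecutive among the indices crossing some class.
\item $\vlow_\sigma(A,e)\to\vlow_\sigma(A,e')$, if $e'$ is the next worse pair in $A$; and $\vlow_\sigma(A,e)\to\vr(e)$, if $e$ is held in $\sigma$.
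\item $\vdom_\sigma(e)\to\bot$, if $t(e)$ is undefined. Otherwise $\vdom_\sigma(e)\to\vlow_\sigma(A(e),e)$, and $\vdom_\sigma(e)\to\vr(f_j)$ for the last $j\le t(e)$ crossing $A(e)$, if there is one.
\item $\vr(e)\to\vdom_\sigma(e)$, for the last scenario $\sigma$ of $l(e)$; and $\vdom_\sigma(e)\to\vdom_{\sigma'}(e)$, whenever $\sigma'$ immediately precedes $\sigma$.
\item $\vx(u_i)\to\vr(u_i)$, if $u_i$ is not eligible.
\item $\vx(u_{\mu+1})\to\vdom_\sigma(e)$, if $\mu=\mu_\alpha(e)<\nu$, where $\sigma$ is the last scenario of $l(e)$ with $w(\alpha)+w(\sigma)\le\Gamma$.
\end{enumerate}
A vertex set $Z$ is \emph{closed} if $\top\in Z$, $\bot\notin Z$, and no arc leaves $Z$. It determines the set
\[
M_Z=\{e:\vx(e)\in Z,\ \vr(e)\notin Z\}.
\]

\subsection{Example algorithm execution}
Write $ij$ for $(s_i,p_j)$, and consider the following strict lists.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
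\hline
Students & Lecturers & Projects offered\\
\hline
$s_1$: $p_1\ p_3$ & $l_1$: $s_3\ s_4\ s_1\ s_2$ & $p_1,p_2$\\
$s_2$: $p_2\ p_4$ & $l_2$: $s_1\ s_3$ & $p_3$\\
$s_3$: $p_3\ p_1$ & $l_3$: $s_2\ s_4$ & $p_4$\\
$s_4$: $p_4\ p_2$ & &\\
\hline
\end{tabular}
\end{center}
Lecturer $l_1$ has capacity $2$ and two scenarios of weight $0$. The capacity of $p_1$ is $1$ in scenario $\sigma$ and $2$ in scenario $\tau$. All other capacities are $1$.

Stage 1 gives $M_0=\{11,22,33,44\}$. The call {\sc Visit}$(11)$ leads to {\sc Visit}$(33)$. Since $\out_\sigma(31)=11$, the block $\{11,33\}$ forms and $\sigma$ makes the swap $(31,11)$. However $\out_\tau(31)=22$, so $\tau$ waits while $22$ and $44$ are visited. These two pairs form their own block, both $\sigma$ and $\tau$ make the swap $(42,22)$, and the block is popped. Now $\out_\tau(31)=11$, and $\tau$ makes the swap $(31,11)$.

In Stage 3, arcs (G4)--(G6) for $\tau$ give a path from $\vr(11)$ to $\vr(22)$. The robust matchings are $M_0$, $\{11,24,33,42\}$ and $\{13,24,31,42\}$. The path excludes $\{13,22,31,44\}$, which is stable under $\sigma$ but is blocked by $11$ under $\tau$.

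\subsection{Correctness of Algorithm {\sf SPA-STU-all}}
We begin with Stage 1.

\begin{lemma}
\label{lem:stage1}
The set $M_0$ is an assignment with $R(M_0)=R_0$. If $N$ is a candidate, then the algorithm does not stop in line~\ref{ln:test}, $R_0\subseteq R(N)$, and $|N(l)|=|M_0(l)|$ for all $l$.
\end{lemma}
\begin{proof}
No $z_s$ is ever rejected. So $X_0$ meets each base list in a prefix, all of which except the last pair lies in $R_0$. This proves the first claim. By (M3), $B_\sigma$ is always the greedy choice from the pairs offered to $\sigma$ so far.

The inclusions $X_0\subseteq X(N)$ and $R_0\subseteq R(N)$ hold throughout. Indeed, by (M1), a pair rejected from a subset of $X(N)\cap E(l)$ lies in $\Rej_\sigma(X(N)\cap E(l))\subseteq R(N)$, and then \eqref{eq:next} applies. At the end $M_0(l)\subseteq B_\sigma\subseteq X(N)\cap E(l)$. Since $N(l)$ is a basis of the last set,
\[
|M_0(l)|\le|B_\sigma|\le|N(l)|.
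\]
Both outer terms sum over $l$ to the number of students, so equality holds everywhere.
\qed\end{proof}

Assume henceforth that Stage 2 is reached. Every $e\notin X_0$ equals $\nxt(f)$ for exactly one $f\notin R_0$. So in this stage $e$ is treated exactly once in each scenario of $l(e)$, and no pair of $X_0$ is treated. In particular, a pair that leaves $B_\sigma$ never returns.

For a scenario that has made $k$ swaps so far, and for $I\subseteq[k]$, put
\[
Y_I=B_0\cup\{e_i:i\in I\},\qquad F_I=\{f_i:i\in I\}.
\]
The $e_i$ are distinct and outside $B_0$, and the $f_i$ are distinct. By (M3), $\Ch(Y_{[i]})=B_i$ and $\Rej(Y_{[i]})=F_{[i]}$. Since $B_0\subseteq Y_I\subseteq Y_{[k]}$, every $Y_I$ has rank $|B_0|$, and hence
\begin{equation}
\label{eq:count}
|\Rej(Y_I)|=|I|.
\end{equation}

The next lemma is the reason that a single set $B_\sigma$ suffices. Its answers are valid for every candidate, including candidates in which some of the earlier swaps do not take place.

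\begin{lemma}
\label{lem:query}
Consider a scenario $\sigma$ of $l$ that has made $k$ swaps so far. Let $N$ be a candidate such that $e_i\in X(N)\iff f_i\in R(N)$ for all $i\in[k]$. If $e\in(X(N)\cap E(l))\setminus Y_{[k]}$, then $\out_\sigma(e)\in R(N)$.
\end{lemma}
\begin{proof}
Let $I=\{i:e_i\in X(N)\}$ and $Y=Y_I+e$. By Lemma~\ref{lem:stage1}, $Y\subseteq X(N)\cap E(l)$, and the latter set has rank $|N(l)|=|B_0|$. Hence $|\Rej(Y)|\ge|I|+1$. By (M1) and (M3),
\[
\Rej(Y)\subseteq R(N)\cap\Rej(Y_{[k]}+e)=R(N)\cap\bigl(F_{[k]}\cup\Rej(B_k+e)\bigr).
\]
Exactly $|I|$ members of $F_{[k]}$ lie in $R(N)$. Therefore $\Rej(B_k+e)$ meets $R(N)$.
\qed\end{proof}

\begin{lemma}
\label{lem:stage2}
Whenever {\sc Merge}$(g)$ is called, $g$ is on the stack. After Stage 2, every candidate $N$ satisfies
\begin{equation}
\label{eq:link}
e\in X(N)\iff\pi_\sigma(e)\in R(N)
\qquad\text{for all $e\notin X_0$ and all scenarios $\sigma$ of $l(e)$.}
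\end{equation}
\end{lemma}
\begin{proof}
Write $f\Rightarrow g$ if every candidate $N$ with $f\in R(N)$ has $g\in R(N)$. Note that $\bot\Rightarrow g$ for every $g$, and that $z_s\Rightarrow\bot$. We maintain four invariants.
\begin{enumerate}[(1)]
\item If $f$ and $g$ are on the stack, and $g$ lies in the block of $f$ or above it, then $f\Rightarrow g$.
\item Equivalence \eqref{eq:link} holds for all values $\pi_\sigma(e)$ recorded so far.
\item Whenever control is in the body of {\sc Visit}$(f)$, from its push until the test in line~\ref{ln:pop}, $f$ is in the top block. Between outermost calls there is only one block.
\item Every popped pair $g$ is already a value of $\pi_\sigma$ for every scenario $\sigma$ of $l(g)$.
\end{enumerate}
Once a pair $g$ is recorded as a value of $\pi_\sigma$, it is outside $B_\sigma$ after line~\ref{ln:swap}, and it either lies in $X_0$ or has had its only treatment in $\sigma$. So $\out_\sigma$ never returns $g$ again. Consequently $\pi_\sigma$ takes each value in $E$ at most once, and by (4) no popped pair is ever returned. This shows that $g$ in line~\ref{ln:record} is on the stack. Also, by (2), \eqref{eq:next} and Lemma~\ref{lem:query}, every value $g=\out_\sigma(e)$ computed in {\sc Visit}$(f)$ satisfies $f\Rightarrow g$. We now check each operation.

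\emph{Push.} If $g$ is pushed from {\sc Visit}$(f)$, then $f\Rightarrow g$ and $f$ was in the top block, so (1) is preserved. For an outermost call, use $\bot$ in place of $f$.

\emph{Merge.} We have $f\Rightarrow g$, with $f$ in the top block. By (1), all members of the merged blocks imply one another. So (1) is preserved, and $g\Rightarrow f$. With \eqref{eq:next}, this gives (2) for the new value.

\emph{Return.} When {\sc Visit}$(g)$ reaches line~\ref{ln:pop}, $g$ is in the top block. If $g$ is its oldest member, then popping restores the stack to its state before the call. Otherwise the top block has absorbed the block that was on top before the call. In both cases (3) is preserved.

\emph{Pop.} Let $C$ be the block popped by {\sc Visit}$(f)$. Its members were all pushed during this call, so their \textbf{for} loops have finished. It does not contain $\bot$, and hence contains no $z_s$. Choose arbitrarily one scenario for each lecturer. Map $x\in C$ to $\pi_\sigma(\nxt(x))$, where $\sigma$ is the chosen scenario of $l(\nxt(x))$. By line~\ref{ln:record}, this maps $C$ into $C$. The map is injective, because $\nxt$ is injective, each $\pi_\sigma$ takes a value in $E$ at most once, and the sets $E(l)$ are disjoint. It is therefore onto $C$. As the scenarios were chosen arbitrarily, (4) follows.
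\qed\end{proof}

The next four lemmas concern one scenario and its final list of $k$ swaps. They determine which subsets of the swaps can take place, and which pairs are then dominated.

Call $I\subseteq[k]$ \emph{consistent} if $\Rej(Y_I)=F_I$, and in that case write $B(I)=Y_I\setminus F_I=\Ch(Y_I)$. Every $[i]$ is consistent. If $I$ and $J$ are consistent, then so are $I\cup J$ and $I\cap J$. Indeed, (M1) gives $\Rej(Y_{I\cup J})\supseteq F_{I\cup J}$ and $\Rej(Y_{I\cap J})\subseteq F_{I\cap J}$, and \eqref{eq:count} turns both inclusions into equalities.

\begin{lemma}
\label{lem:cross}
Let $K$ and $K+j$ be consistent, where $j\notin K$ crosses a class $C$. Then some class containing $C$ is full in $B(K)$. If $T$ is the smallest such class, then $f_j$ is the worst member of $B(K)\cap T$.
\end{lemma}
\begin{proof}
By (M3), $\Rej(B(K)+e_j)=\{f_j\}$. By (M4), $f_j$ is the worst member of $B(K)\cap T'$, where $T'$ is the smallest full class containing $e_j$. The class $C$ meets $T'$ but does not contain it, so $C\subseteq T\subseteq T'$. If $e_j\in C$, then $T=T'$. Otherwise $f_j\in C\subseteq T$. The claim follows in both cases.
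\qed\end{proof}

Call $I$ \emph{ordered} if, whenever $j<i$ cross a common class and $i\in I$, also $j\in I$.

\begin{lemma}
\label{lem:ordered}
Every consistent set is ordered.
\end{lemma}
\begin{proof}
Suppose that $I$ is consistent, that $j<i$ cross $C$, and that $i\in I$ but $j\notin I$. Put $K=(I\cup[j-1])\cap[i-1]$. The sets $K$, $K+j=K\cup[j]$ and $K+i=(I\cup[j-1])\cap[i]$ are consistent. Lemma~\ref{lem:cross} gives $f_i=f_j$, a contradiction.
\qed\end{proof}

We say that $I$ \emph{certifies} a pair $e$ if $t(e)$ is defined and
\begin{enumerate}[(C1)]
\item $I$ contains every $j\le t(e)$ that crosses $A(e)$;
\item $F_I$ contains every held pair $g\in A(e)$ with $g\le e$.
\end{enumerate}

\begin{lemma}
\label{lem:necessary}
Let $I$ be consistent. A held pair lies in $D(Y_I)$ only if it lies in $F_I$. Moreover, $I$ certifies every $e\in D(Y_I)$.
\end{lemma}
\begin{proof}
Let $g\in D(Y_I)$ be held, say $g\in B_j$. Then $g\in\Rej(Y_{I\cup[j]})=F_I\cup F_{[j]}$. Since $g\notin F_{[j]}$, the first claim follows.

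Now let $e\in D(Y_I)$. As $D(Y_I)\subseteq D(B_k)$, both $t=t(e)$ and $A=A(e)$ are defined. Put $J_0=I\cap[t]$. We first show that $e\in D(Y_{J_0})$. If $e$ is held, then $e\in F_I\cap F_{[t]}=F_{J_0}$ by the first claim, as required. If $e$ is not held, then adding $e$ increases the rank of neither $Y_I$ nor $Y_{[t]}$. Hence $\Rej(Y_I+e)=F_I+e$ and $\Rej(Y_{[t]}+e)=F_{[t]}+e$. By (M1), $\Rej(Y_{J_0}+e)\subseteq F_{J_0}+e$. Both sides have $|J_0|+1$ members, because $Y_{J_0}+e$ has rank $|B_0|$. So again $e\in D(Y_{J_0})$.

We next prove the following statement by downward induction on $|J|$.
\begin{quote}
$(*)$ If $J\subseteq[t]$ is consistent and $e\in D(Y_J)$, then $A$ is the smallest class containing $e$ that is full in $B(J)$, and no index of $[t]\setminus J$ crosses $A$.
\end{quote}
For $J=[t]$ this is the definition of $A$. Let $J\ne[t]$. The minimality of $t$ gives $t\in J$, so $j=\min([t]\setminus J)$ is less than $t$. The sets $K=J\cap[t-1]$, $K+j=K\cup[j]$ and $J+j=J\cup[j]$ are consistent, and $K+t=J$. Let $A'$ be the smallest class containing $e$ that is full in $B(J)$. All members of $B(J)\cap A'$ are better than $e$.

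Suppose that $j$ crosses a class $C$ with $e\in C\subseteq A'$. By Lemma~\ref{lem:cross}, $f_j$ is the worst member of $B(K)\cap T$, where $T$ is the smallest class containing $C$ that is full in $B(K)$. The classes $T$ and $A'$ are nested, which leaves three cases.
\begin{enumerate}[(i)]
\item $T\subsetneq A'$. Then $T$ is full in $B(K)$ but not in $B(J)$, so $t$ crosses $T$. By Lemma~\ref{lem:cross}, $f_t$ is the worst member of $B(K)\cap T$.
\item $A'\subsetneq T$. Then $A'$ is full in $B(J)$ but not in $B(K)$, so $t$ crosses $A'$. The smallest class containing $A'$ that is full in $B(K)$ is $T$. By Lemma~\ref{lem:cross}, $f_t$ is the worst member of $B(K)\cap T$.
\item $T=A'$. Since $K\subseteq[t-1]$, the set $B(K)$ does not dominate $e$. So the worst member of $B(K)\cap T$ is no better than $e$. It is therefore absent from $B(J)$, and must be $f_t$.
\end{enumerate}
Each case gives $f_j=f_t$, which is impossible. Thus $j$ crosses no such class $C$. It follows that $A'$ is also the smallest class containing $e$ that is full in $B(J+j)$. The induction hypothesis for $J+j$ gives $A'=A$. As $j$ does not cross $A'$, statement $(*)$ holds for $J$.

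Applying $(*)$ to $J_0$ gives (C1). It also shows that $A$ is full in $B(J_0)$ with all members better than $e$. So every $g\in A$ with $g\le e$ lies in $D(Y_{J_0})\subseteq D(Y_I)$, and the first claim gives (C2).
\qed\end{proof}

\begin{lemma}
\label{lem:sufficient}
Let $I$ be ordered, with $F_I\subseteq Y_I$. Then $Y_I\setminus F_I$ is feasible, and every pair certified by $I$ lies in $D(Y_I)$.
\end{lemma}
\begin{proof}
For each class $A$,
\[
|(Y_I\setminus F_I)\cap A|=|B_0\cap A|+\sum_{i\in I}\bigl(|\{e_i\}\cap A|-|\{f_i\}\cap A|\bigr).
\]
Only indices crossing $A$ contribute, and those in $I$ form an initial segment of them. So this number equals $|B_j\cap A|$ for some $j$, and is at most $q_A$.

Let $I$ certify $e$, and put $t=t(e)$, $A=A(e)$ and $J=I\cap[t]$. Then $J$ is ordered. Also $F_J\subseteq Y_I\cap Y_{[t]}=Y_J$. Hence $B=Y_J\setminus F_J$ is feasible, and (C1) gives $|B\cap A|=|B_t\cap A|=q_A$. Suppose that some $g\in B\cap A$ has $g\le e$. Then $g\in F_I$ by (C2). Since $g\in Y_{[t]}\setminus B_t$, also $g\in F_{[t]}$. Thus $g\in F_J$, a contradiction. So $e\in D(B)\subseteq D(Y_I)$.
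\qed\end{proof}

We now relate subsets of swaps to assignments.

\begin{lemma}
\label{lem:project}
Let $N$ be an assignment that satisfies $R_0\subseteq R(N)$ and \eqref{eq:link}. For a scenario of $l$, let
\[
I=\{i:e_i\in X(N)\}=\{i:f_i\in R(N)\}.
\]
Then $F_I\subseteq Y_I$, $N(l)=Y_I\setminus F_I$, and $F_I$ is the set of held pairs in $R(N)$. If $N$ is a candidate, then $I$ is consistent.
\end{lemma}
\begin{proof}
Since $B_0\subseteq X_0\subseteq X(N)$, the held pairs in $X(N)$ form the set $Y_I$. This gives $F_I\subseteq Y_I$. Let $e\in N(l)$. If $e\in X_0$, then $e\in B_0$, because $e\notin R_0$. Otherwise $\pi_\sigma(e)\in R(N)$, so $\pi_\sigma(e)\notin\{e,\bot\}$ and $e$ entered by a swap. Thus $N(l)\subseteq Y_I\setminus F_I$, a set of size $|M_0(l)|$.

This holds for every lecturer and scenario, and $|N|=|M_0|$. So $N(l)=Y_I\setminus F_I$, and the held pairs in $R(N)$ form the set $Y_I\setminus N(l)=F_I$. If $N$ is a candidate, then (M3) applied to $N(l)\subseteq Y_I\subseteq X(N)\cap E(l)$ gives $\Ch(Y_I)=N(l)$.
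\qed\end{proof}

The next two lemmas show that $G$ represents exactly the robust matchings.

\begin{lemma}
\label{lem:complete}
If $N$ is robust, then every $N(s)$ is eligible, and $N=M_Z$ for a closed set $Z$.
\end{lemma}
\begin{proof}
Let $Z$ consist of the vertices whose statements are true of $N$. Then $M_Z=N$, and we must show that no arc leaves $Z$. Since $N$ is a candidate, Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} deal with (G1) and (G2). Arcs (G4) and (G6) are immediate. By Lemma~\ref{lem:project}, in each scenario the set $I$ is consistent and $D(Y_I)=D(N(l))$. So Lemma~\ref{lem:ordered} deals with (G3), and Lemma~\ref{lem:necessary} with (G5).

Fix a student $s$. By Lemma~\ref{lem:project}, $N(s)=u_i$ for some $i$. For $j>i$, the pair $u_j$ is held in the first scenario of its lecturer and is not in $R(N)$. By Lemma~\ref{lem:necessary}, it is not dominated in that scenario. That scenario has weight $0$, so (R2) gives $u_i\succ_\alpha u_j$ for every $\alpha$. Hence $u_i$ is eligible. An ineligible pair in $X(N)$ therefore lies in $R(N)$, which deals with (G7).

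Finally, suppose that the tail of an arc (G8) is in $Z$. Then $i>\mu_\alpha(e)$, so $e\ne N(s)$ and $N(s)\not\succ_\alpha e$. By (R2), $e$ is dominated in all scenarios of weight at most $\Gamma-w(\alpha)$. So the head is in $Z$.
\qed\end{proof}

\begin{lemma}
\label{lem:sound}
If $Z$ is closed, then $M_Z$ is robust and $R(M_Z)=\{e:\vr(e)\in Z\}$.
\end{lemma}
\begin{proof}
By (G1), the pairs $e$ with $\vr(e)\in Z$ form a proper prefix of each base list, and they include $R_0$. So $N=M_Z$ is an assignment with the stated set $R(N)$. By (G2), Lemma~\ref{lem:project} applies.

Fix a scenario $\sigma$ of $l$ and its set $I$. By (G3), $I$ is ordered, so $N(l)$ is feasible by Lemma~\ref{lem:sufficient}. If $\vdom_\sigma(e)\in Z$, then (G3)--(G5) show that $I$ certifies $e$, and hence $e\in D(Y_I)$. By (G6), this applies to every $e\in F_I$. Thus $F_I\subseteq\Rej(Y_I)$, with equality by \eqref{eq:count}. It follows that $\Ch(Y_I)=N(l)$. By (M2), $N(l)$ dominates $e$ in $\sigma$ whenever $\vdom_\sigma(e)\in Z$.

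It remains to check (R2). Let $e=(s,p)\notin N$, and let $\alpha$ be a scenario of $s$. We have $N(s)=u_i$ for some $i$, and $u_i$ is eligible by (G7). If $i\le\mu_\alpha(e)$, then $u_i\succ_\alpha e$ by eligibility and transitivity. Otherwise $\vx(u_{\mu_\alpha(e)+1})\in Z$. By (G8) and (G6), $\vdom_\sigma(e)\in Z$ for every $\sigma$ with $w(\alpha)+w(\sigma)\le\Gamma$, so $e$ is dominated in all those scenarios.
\qed\end{proof}

We turn to the implementation.

\begin{lemma}
\label{lem:time}
Algorithm {\sf SPA-STU-all} can be implemented in $O(hL)$ time and space.
\end{lemma}
\begin{proof}
Number the pairs locally within each $E(s)$ and each $E(l)$, so that the data of a scenario fit in arrays of the corresponding length. The base lists are found by topological sorting. There are at most $L$ combinations $(e,\sigma)$, and at most $L$ combinations $(e,\alpha)$.

\emph{Maintaining $B_\sigma$.} For each class, store its pairs in order of preference, the number of them in $B_\sigma$, and a pointer that starts at the worst pair. One scan of the ranking builds these lists in $O(h|E(l)|)$ time. An update affects at most $2h$ classes. In each affected class that is now full, move the pointer upwards until it reaches a member of $B_\sigma$. Every pair that it passes is dominated at that moment. By (M1) and (M2), $D(B_\sigma)$ never shrinks, so such a pair never enters $B_\sigma$ later. Hence the pointer of a full class always rests on its worst current member, and the pointers of $\sigma$ move $O(h|E(l)|)$ steps in total. By (M4), we can evaluate $\out_\sigma(e)$ in $O(h)$ time.

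\emph{Stages 1 and 2.} Each stage treats each combination $(e,\sigma)$ at most once. Each iteration of the \textbf{while} loop in {\sc Visit} visits a new pair. So there are $O(L)$ evaluations and updates in all. Store the stack in an array, record the position of each entry, and keep the starting positions of the blocks on a second stack. Then {\sc Merge} only pops from the second stack, and all stack operations take $O(L)$ time.

\emph{The values $t(e)$ and $A(e)$.} Replay $B_0,\dots,B_k$ with fresh pointers, first advancing the pointers of all classes that are full in $B_0$. A pair is passed only when it is dominated, and a dominated pair has been passed in a class that witnesses this. So $e$ is first passed at time $t(e)$. We then find $A(e)$ in $O(h)$ time. Each swap crosses at most $2h$ classes, so the replay also produces (G3).

\emph{Eligibility and $\mu_\alpha$.} In the digraph $\alpha$, search from $u_\nu,u_{\nu-1},\dots,u_1$ in turn. Mark the vertices reached by non-empty paths, and do not continue a search through a vertex that was marked before. Each arc is scanned at most twice. The value $\mu_\alpha(e)$ is the index of the first search that starts at $e$ or marks it.

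After the search from $u_i$, all of $u_{i+1},\dots,u_\nu$ are marked if and only if $u_i\succ_\alpha u_j$ for all $j>i$. For the non-trivial direction, each such marked $u_j$ has a strictly better pair among $u_i,\dots,u_\nu$, and by acyclicity a sequence of such improvements ends at $u_i$. A counter of unmarked pairs therefore decides eligibility, within time linear in the size of $\alpha$.

\emph{The remaining arcs.} For each $e=(s,p)$, the scenarios $\sigma$ required in (G8) are found by one simultaneous scan of the sorted scenario lists of $s$ and $l(e)$. These scans take $O(L)$ time in total. There are $O(hL)$ arcs of types (G3) and (G4), and $O(L)$ others. The final test is one graph search.
\qed\end{proof}

A robust matching $M$ is \emph{student-optimal} if, for every robust $N$ and every student $s$, either $M(s)=N(s)$ or $M(s)\succ_\alpha N(s)$ in every scenario of $s$. It is \emph{lecturer-optimal} if, for every robust $N$, every lecturer $l$ and every scenario of $l$, we have $|M(l)|=|N(l)|$ and the $i$th best pair of $M(l)$ is at least as good as that of $N(l)$, for all $i$. We can now state the main result.

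\begin{theorem}
\label{thm:main}
Given an instance of {\sc spa-stu} of size $L$ and depth $h$, with scenarios listed in order of weight, Algorithm {\sf SPA-STU-all} decides deterministically in $O(hL)$ time and space whether a robust matching exists. If one does, then within the same bounds we obtain:
\begin{enumerate}
\item a digraph $G$ of size $O(hL)$ such that the robust matchings are exactly the sets $M_Z$ with $Z$ closed, two closed sets giving the same matching if and only if they contain the same $\vr$-vertices;
\item a student-optimal and a lecturer-optimal robust matching.
\end{enumerate}
With project and lecturer capacities only, and in particular for super-stability in {\sc spa-st}, the time and space are $O(L)$.
\end{theorem}
\begin{proof}
A closed set exists exactly when $\bot$ is not reachable from $\top$. So the decision, the bounds and part 1 follow from Proposition~\ref{prop:normal} and Lemmas~\ref{lem:stage1} and \ref{lem:complete}--\ref{lem:time}.

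For part 2, let $M$ and $N$ be robust, with $R(M)\subseteq R(N)$. For each student we have $M(s)=u_i$ and $N(s)=u_j$ with $i\le j$. As $u_i$ is eligible, either the two pairs coincide or she prefers $M(s)$ in all her scenarios. For each lecturer, $|M(l)|=|N(l)|$ by Lemma~\ref{lem:stage1}. Also, in each of her scenarios, $M(l)$ is a feasible subset of $X(N)\cap E(l)$, whose greedy choice is $N(l)$. By (M2), $N(l)$ is at least as good as $M(l)$ position by position. This remains true when the original ties are restored.

The vertices reachable from $\top$ form the smallest closed set, which therefore gives a student-optimal matching. The vertices that cannot reach $\bot$ form the largest closed set, which gives a lecturer-optimal matching.
\qed\end{proof}

\subsection{Properties of robust matchings}
The first consequence answers the lattice question of \cite{OM}.

\begin{theorem}
\label{thm:lattice}
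Suppose that an instance of {\sc spa-stu} has a robust matching.
\begin{enumerate}
\item All robust matchings assign the same students, and give each lecturer the same number of students.
\item The robust matchings form a distributive lattice. Its two operations give each student the better, respectively the worse, of her two pairs.
\item Let $\Pi$ be the set of strong components of $G$ that contain an $\vr$-vertex, are not reachable from $\top$, and do not reach $\bot$. Put $C'\le C$ if $C$ reaches $C'$. Then the robust matchings correspond bijectively to the down-sets of $\Pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Lemma~\ref{lem:stage1}, applied also to the private lecturers. Unions and intersections of closed sets are closed. So the sets $R(N)$, for $N$ robust, are closed under union and intersection. By eligibility, all scenarios of a student agree with her base list on her pairs in robust matchings. This proves part 2.

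For part 3, a closed set contains a down-set of $\Pi$, and this down-set determines its $\vr$-vertices. Conversely, the vertices reachable from $\top$ or from a given down-set form a closed set that contains no other member of $\Pi$.
\qed\end{proof}

The usual applications of a rotation digraph \cite{Gus87,ILG87} now carry over.

\begin{corollary}
\label{cor:uses}
For an instance of size $L$ and depth $h$ that has a robust matching:
\begin{enumerate}
\item all pairs that lie in some robust matching can be found in $O(hL)$ time;
\item the robust matchings can be listed without repetition, with $O(hL)$ delay and space;
\item for any costs on the pairs, a robust matching of minimum cost can be found by one minimum cut computation in a network of size $O(hL)$.
\end{enumerate}
\end{corollary}
\begin{proof}
A pair $e$ lies in some $M_Z$ exactly when neither $\top$ nor $\vx(e)$ reaches $\bot$ or $\vr(e)$. Because of the arc $\vr(e)\to\vx(e)$, the vertex $\vx(e)$ reaches $\vr(e)$ exactly when they share a strong component. So two searches and one computation of strong components prove part 1.

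For part 2, label as true all vertices reachable from $\top$, and as false all vertices that reach $\bot$. Take the next unlabelled $\vr$-vertex in a fixed order, and branch. Either label it and everything it reaches as true, or label it and everything that reaches it as false. Neither branch creates a conflict. When all $\vr$-vertices are labelled, the true vertices form a closed set, and each robust matching arises at exactly one leaf. Along a path from the root to a leaf, each vertex is labelled at most once. So descending such a path, or undoing it, takes $O(hL)$ time.

For part 3, the cost of $M_Z$ is the sum of the costs of the pairs with $\vx(e)\in Z$, minus the sum for those with $\vr(e)\in Z$. This is a sum of vertex weights over $Z$. Minimising such a sum over closed sets reduces to one minimum cut in a network of proportional size \cite{Pic76}.
\qed\end{proof}

When no matching survives all profiles, we can find one that survives the largest budget.

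\begin{corollary}
Let $W$ be the largest scenario weight, and let $L$ include all the scenarios. In $O(hL\log(W+2))$ time, one can find a matching that is robust for every budget if there is one, and otherwise a matching that is robust for the largest possible budget, or report that none exists even for $\Gamma=0$.
\end{corollary}
\begin{proof}
The set of robust matchings shrinks as $\Gamma$ grows. By Proposition~\ref{prop:normal}, it is constant for $\Gamma\ge2W$. Use binary search on $\{0,\dots,2W\}$.
\qed\end{proof}

\section{Two limitations}
\label{sec:limits}
In the stable marriage problem, the rotation poset is generated by a linear number of arcs between rotations \cite{Gus87}. This fails for project allocation, so a precedence digraph of linear size needs auxiliary vertices.

\begin{proposition}
There are instances of {\sc spa-s} of arbitrarily large size $L$ in which the Hasse diagram of $\Pi$ has $\Omega(L^2)$ arcs.
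\end{proposition}
\begin{proof}
All projects have capacity $1$. A lecturer $l$ of capacity $k$ offers $p_0,\dots,p_k$. For each $i\in[k]$ there are projects $q_i,v_i,v_i'$, each with its own lecturer of capacity $1$, and four students with lists
\[
x_i:\ p_i\ q_i,\qquad x_i':\ q_i\ p_i,\qquad y_i:\ v_i\ p_0\ v_i',\qquad y_i':\ v_i'\ v_i.
\]
The lecturers of $q_i$, $v_i$ and $v_i'$ rank $x_i$, $y_i'$ and $y_i$ first, respectively. Lecturer $l$ ranks all the $x_i'$ first, then all the $y_i$, and then all the $x_i$. The size is $\Theta(k)$.

The students' first choices form a stable matching that fills every lecturer. By Theorem~\ref{thm:lattice}, every stable matching fills every lecturer and assigns every student. So it arises from the first-choice matching by exchanges $\xi_i$, between $x_i$ and $x_i'$, and exchanges $\eta_j$, between $y_j$ and $y_j'$. The only pairs that can block such a matching are the pairs $(y_j,p_0)$. Such a pair blocks exactly when $\eta_j$ has been made and some $\xi_i$ has not. Hence $\Pi$ consists of these $2k$ exchanges, with the $k^2$ cover relations $\xi_i<\eta_j$.
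\qed\end{proof}

Our model lets students use arbitrary acyclic digraphs, but asks lecturers for rankings. Under the Strong Exponential Time Hypothesis (SETH), linear time is impossible if lecturers may use such digraphs too. The \emph{Orthogonal Vectors} problem asks, for sets $U,V$ of $n$ vectors each in $\{0,1\}^\delta$, whether some $u\in U$ and $v\in V$ have disjoint supports. Williams \cite{Wil05} showed that SETH rules out time $O(n^{2-\varepsilon}\,\mathrm{poly}(\delta))$ for this problem, for every $\varepsilon>0$.

\begin{proposition}
\label{prop:seth}
Suppose that a lecturer's strict preference relation may be given as reachability in an acyclic digraph, whose size counts towards $L$. Assuming SETH, for no $\varepsilon>0$ can the existence of a super-stable matching be decided in $O(L^{2-\varepsilon})$ time. This holds with one scenario per agent, one project per lecturer, and strict student lists of length at most two.
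\end{proposition}
\begin{proof}
Given $U$ and $V$, create a project $p$ of capacity $n$, whose lecturer also has capacity $n$. Each vector of $U$ and each vector of $V$ becomes a separate student who accepts only $p$. For each coordinate $i$, create a student $x_i$ who ranks a private project first and $p$ second. The private project has its own lecturer and capacity $1$. The lecturer of $p$ has an arc $u\to x_i$ whenever $u\in U$ has $u_i=1$, and an arc $x_i\to v$ whenever $v\in V$ has $v_i=1$. Thus $L=O(n\delta)$.

In a super-stable matching, every $x_i$ takes her private project. Some student of $U$ or $V$ is unassigned, so $p$ is full and all its students are strictly preferred to her. The students of $V$ are preferred to nobody, so $p$ receives exactly $U$. This matching is super-stable if and only if every $u\in U$ reaches every $v\in V$, that is, if and only if there is no orthogonal pair.
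\qed\end{proof}

\section{Discussion and concluding remarks}
\label{sec:end}
All super-stable matchings of a {\sc spa-st} instance can be represented in linear time and space. The same bounds hold when rankings and capacities range over explicit lists of scenarios, with or without a budget. These results are theoretical, and we have not evaluated an implementation. We close with three questions.
\begin{enumerate}
\item Can the factor $h$ in Theorem~\ref{thm:main} be removed for quotas of unbounded depth?
\item Proposition~\ref{prop:seth} uses a large capacity. If lecturers give acyclic digraphs and have capacity at most $d$, can all super-stable matchings be represented in $O(dL)$ time?
\item For which implicitly given families of scenarios, such as the bounded numbers of swaps in \cite{CSS21}, is near-linear time possible?
\end{enumerate}

\end{document}
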